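# EXCEPTIONAL PARAMETERS IN A CLASS OF VARIABLE METRIC METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritter proved that, in a class of variable metric methods with a fixed parameter $c\ne1$, the step sizes tend to $1$ or to $1/c$. We decide which limit occurs when the step size is optimal, the function is uniformly convex, and its Hessian matrix is Lipschitz continuous at the minimizer. Breakdowns of the update formula are removed by continuity in $c$. On a nonterminating run, the parameters with the second limit are the eigenvalues other than $1$ of an infinite tridiagonal matrix. There are always infinitely many of them. For at least one, the method never breaks down and all its matrices are positive definite. We also give a necessary and sufficient condition for a set to be the set of these parameters for some run in some number of variables.

AMS Subject Classification: 90C53, 65K05, 47B36

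Key Words: Variable metric method, Broyden class, optimal step size, Jacobi matrix, inverse eigenvalue problem.

## SIGNIFICANCE AND EXPLANATION

A variable metric method builds an approximation to the inverse Hessian matrix, and one expects its step sizes to approach one. Ritter's convergence theorem allows a second possibility, in which the search directions remain too long or too short by a fixed factor. We show that, with exact line searches, this is a resonance between the parameter of the method and the problem being solved. It is rare for a given method, but on every problem that is not solved in finitely many steps it happens to some method. We also describe all sets of resonant parameters.

## 1. Introduction

The Broyden class of update formulas can be parametrized in several ways. Shanno [18] used a parameter which, in our notation, is $1-c$. Ritter [16] used two parameters $\beta_1,\beta_2$, which enter only through $c=-\beta_1/\beta_2$. The values $c=0$, $1$ and $\infty$ give the DFP method, the symmetric rank one method and the BFGS method.

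Under conditions on the step size, and assuming that the matrices stay positive definite, Ritter proved global and superlinear convergence for $c\neq1$. For $c>0$ his theorem has two cases [16, Lemma 12 and Theorem 3]. A certain factor $\gamma_j$ tends either to $1$ or to $c$, and the step sizes tend to $1$ or to $1/c$ accordingly. He gives neither an example of the second case nor a criterion for it.

We know of no later work that settles this alternative. Byrd, Liu and Nocedal [3] studied superlinear convergence for parameters outside the convex class. Forsgren and Odland [9] and Ek and Forsgren [7] determined how the update formula scales the search direction on quadratic functions, where the iteration is finite. Lewis and Overton [13] investigated how the limiting step sizes depend on the Broyden parameter for the Euclidean norm, where convergence is only linear.

With the optimal step size all members of the class generate the same points (Dixon [6]). A single sequence of points therefore determines a set of *exceptional parameters*, those $c\ne1$ for which $\gamma_j\to c$. We ask what this set is and which sets occur. We consider nonterminating runs on uniformly convex functions whose Hessian matrix is Lipschitz continuous at the minimizer. Since $\gamma_j$ is a rational function of $c$, it can be continued to values of $c$ at which the method breaks down. The optimal step size satisfies all the inequalities imposed on the step size in [16]. Inexact line searches are not treated here.

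In Section 2 we associate an infinite tridiagonal matrix with a run. In Section 3 we show that its eigenvalues other than $1$ are the exceptional parameters. Section 4 determines which tridiagonal matrices arise from runs, the number of variables being free. This is used in Section 5 to characterize the exceptional sets. Apart from obvious requirements, the condition is that the number of elements $c$ with
$$\operatorname{dist}(c,\text{ the other elements})\le\varepsilon<|c-1|^{1/2}$$
be bounded independently of $\varepsilon$.

Several tools are borrowed. The polynomials below are those of Hestenes and Stiefel [12]. Greenbaum [11] represented a perturbed conjugate gradient iteration by an exact one for a larger matrix, which is similar in spirit to our Section 2. The interpolation at the end of Section 4 is of the kind used by Liu, Li and Wen [14] and by Xu and Hu [20].

## 2. Basic properties of the update formulas

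A prime denotes transposition, in $E^n$ and in the real space $\ell^2$. The Hessian matrix of $F$ is $G(x)$, and $g_j=\nabla F(x_j)$.

**Assumption 1.** $F$ is twice continuously differentiable on $E^n$. There are constants $0<\mu\le\eta$ and $L$ such that, for all $x$,
$$\mu I\le G(x)\le\eta I,\qquad \|G(x)-G(z)\|\le L\|x-z\|,$$
where $z$ is the minimizer of $F$.

The method with parameter $c$ starts from $x_0$ and a symmetric positive definite matrix $H_0$. It sets $x_{j+1}=x_j-\sigma_jH_jg_j$, where $\sigma_j$ minimizes $F$ on the whole line. With $p_j=x_j-x_{j+1}$ and $d_j=g_j-g_{j+1}$, the next matrix is
$$H_{j+1}=H_j-\frac{(H_jd_j-cp_j)(H_jd_j-cp_j)'}{d_j'(H_jd_j-cp_j)}+(1-c)\frac{p_jp_j'}{d_j'p_j}.\tag{2.1}$$
This is formula (2.5) of [16] with $c=-\beta_1/\beta_2$.

We denote the matrices and optimal step sizes of the BFGS method by $\bar H_j$ and $\lambda_j$. Thus $\bar H_0=H_0$ and
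$$\bar H_{j+1}=\Big(I-\frac{p_jd_j'}{d_j'p_j}\Big)\bar H_j\Big(I-\frac{d_jp_j'}{d_j'p_j}\Big)+\frac{p_jp_j'}{d_j'p_j}.$$
A triple $(F,x_0,H_0)$ is called a *run* if Assumption 1 holds and the BFGS method gives $g_j\ne0$ for all $j$. The only convergence result we need is that, for every run,
$$\sum_{j=0}^\infty\|x_j-z\|<\infty\tag{2.2}$$
(Powell [15] together with [6]; see also [4]). We put
$$h_j=g_j'\bar H_jg_j,\qquad \rho_{j+1}=\sqrt{h_{j+1}/h_j},\qquad \tau_0=1,\qquad\tau_j=\rho_1\cdots\rho_j .$$

It is convenient to use the BFGS formula in product form, as in [1]. Let $\bar H_j=Z_jZ_j'$, and define a unit vector $e_j$ by $Z_j'g_j=\sqrt{h_j}\,e_j$. Since $g_{j+1}'p_j=0$, we have $Z_j'g_{j+1}=\sqrt{h_j}\,\rho e$ with $\rho>0$ and a unit vector $e\perp e_j$. Substitution gives $\bar H_{j+1}=Z_{j+1}Z_{j+1}'$, where
$$Z_{j+1}=Z_j\big(I+(\sqrt{\lambda_j}-1)e_je_j'+\rho e_je'\big).$$
Then $Z_{j+1}'g_{j+1}=\sqrt{h_j}\,\rho e$, so that $\rho=\rho_{j+1}$ and $e=e_{j+1}$. We have obtained
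$$Z_j^{-1}p_j=\sqrt{h_j}\,\lambda_je_j,\qquad Z_j'd_j=\sqrt{h_j}\,v_j,\qquad v_j=e_j-\rho_{j+1}e_{j+1},\tag{2.3}$$
$$Z_{j+1}=Z_jM_j,\qquad M_j=I-e_jv_j'+\sqrt{\lambda_j}\,e_je_j'.\tag{2.4}$$
Observe that $M_j'e_{j+1}=e_{j+1}$ and $\det M_j=\sqrt{\lambda_j}$.

Define polynomials in $c$ by $r_0=\pi_0=1$ and
$$r_{j+1}=r_j-c\lambda_j\pi_j,\qquad \pi_{j+1}=r_{j+1}+\rho_{j+1}^2\pi_j .\tag{2.5}$$
Both $r_j$ and $\pi_j$ have degree $j$ and leading coefficient $(-1)^j\lambda_0\cdots\lambda_{j-1}$. The linear map $(r_j,\pi_j)\mapsto(r_{j+1},\pi_{j+1})$ has determinant $\rho_{j+1}^2$, so $r_j$ and $\pi_j$ have no common zero. Let
$$\gamma_{j-1}(c)=r_j(c)/\pi_j(c),\qquad j=0,1,\dots,$$
with the value $\infty$ at a pole. We call $c$ *admissible* if $r_j(c)\pi_j(c)\neq0$ for all $j$.

The following lemma is an explicit form of Dixon's theorem. It identifies $\gamma_j$ with the factor (2.19) of [16].

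**Lemma 1**

On a run, the method with parameter $c$ is defined for all $j$ if and only if $c$ is admissible. It then generates the same points as the BFGS method, and
$$H_j=Z_j\big(I+(\gamma_{j-1}-1)e_je_j'\big)Z_j',\qquad \sigma_j=\lambda_j/\gamma_{j-1}.\tag{2.6}$$
In particular, $H_j$ is positive definite if and only if $\gamma_{j-1}>0$.

*Proof:* Suppose the formula for $H_j$ holds. Then $H_jg_j=\gamma_{j-1}\bar H_jg_j$. If $r_j=0$, there is no search direction. Otherwise we obtain the same point $x_{j+1}$ and the stated $\sigma_j$.

Formula (2.1) is invariant under linear changes of variables and under a common scaling of $p_j$ and $d_j$. We may therefore take $Z_j=I$ and $h_j=1$. With $\alpha=\gamma_{j-1}-c\lambda_j=r_{j+1}/\pi_j$, we get from (2.3)
$$H_jd_j-cp_j=\alpha e_j-\rho_{j+1}e_{j+1},\qquad d_j'(H_jd_j-cp_j)=\alpha+\rho_{j+1}^2=\pi_{j+1}/\pi_j .$$
Thus $H_{j+1}$ is defined exactly if $\pi_{j+1}\ne0$, and then $\gamma_j=\alpha/(\alpha+\rho_{j+1}^2)$. The matrix $H_{j+1}$ is the identity on the orthogonal complement of $e_j,e_{j+1}$. On their span it equals
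$$\lambda_je_je_j'+\gamma_j(e_{j+1}+\rho_{j+1}e_j)(e_{j+1}+\rho_{j+1}e_j)'.$$
Since $M_je_j=\sqrt{\lambda_j}e_j$ and $M_je_{j+1}=e_{j+1}+\rho_{j+1}e_j$, this is (2.6) for $j+1$. ∎

A real number $c\ne1$ is called *exceptional* for a run if $\gamma_j(c)\to c$. The set of these numbers is the *exceptional set* of the run.

Next let
$$\Delta_j=\lambda_j^{-1}v_jv_j'-e_je_j'.$$
The following lemma holds for any orthonormal $e_j,e_{j+1}$ and any positive $\lambda_j,\rho_{j+1}$. Its last statement goes back to Fletcher [8].

**Lemma 2**

Let $A$ be symmetric and positive definite with $Ae_j=v_j/\lambda_j$. Then
$$M_j'AM_j=A-\Delta_j,\qquad (A-\Delta_j)e_j=e_j .$$
The eigenvalues of $A-\Delta_j$ lie in the smallest interval containing $1$ and the eigenvalues of $A$.

*Proof:* The two identities follow from (2.4) and $v_j'e_j=1$. For $w\perp e_j$,
$$w'(A-\Delta_j)w=w'Aw-\frac{(e_j'Aw)^2}{e_j'Ae_j}=\min_t\,(w+te_j)'A(w+te_j).$$
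This lies between $\|w\|^2$ times the least and $\|w\|^2$ times the greatest eigenvalue of $A$. ∎

Let $f_0,f_1,\dots$ be the unit vectors of $\ell^2$. Given positive numbers $\lambda_j$ and $\rho_{j+1}$, $j\geq0$, we define the infinite tridiagonal matrices
$$D_j=\lambda_j^{-1}(f_j-\rho_{j+1}f_{j+1})(f_j-\rho_{j+1}f_{j+1})'-f_jf_j',\qquad X_j=\sum_{i\ge j}D_i,\qquad T=I+X_0 .$$
The sums are taken elementwise. The elements of $T$ are
$$T_{00}=\frac1{\lambda_0},\qquad T_{jj}=\frac1{\lambda_j}+\frac{\rho_j^2}{\lambda_{j-1}}\quad(j\geq1),\qquad T_{j+1,j}=T_{j,j+1}=-\frac{\rho_{j+1}}{\lambda_j}.\tag{2.7}$$
For a quadratic function these formulas give the finite Lanczos matrix of the conjugate gradient method.

**Condition 1.**

i) $\lambda_j\to1$ and $\rho_j\to0$.

ii) There are constants $N$ and $C$ such that, for every $j$, the operator $X_j$ has at most $N$ eigenvalues of modulus greater than $C\tau_j$, counted with multiplicity.

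Part i) implies that every $X_j$ is compact, that $\|X_j\|\to0$, and that $\sum_{i\ge j}\tau_i=O(\tau_j)$.

**Lemma 3**

Every run in $E^n$ satisfies Condition 1 with $N=n$. Moreover, the products $\lambda_0\cdots\lambda_{j-1}$ are bounded.

*Proof:* Put
$$G_j=\int_0^1G(x_j-tp_j)\,dt,\qquad A_j=Z_j'G_jZ_j,\qquad\theta_j=\|G_{j+1}-G_j\|.$$
By Assumption 1 and (2.2), $\sum\theta_j<\infty$. From $G_jp_j=d_j$ and (2.3) we obtain $A_je_j=v_j/\lambda_j$. Hence, by Lemma 2,
$$Z_{j+1}'G_jZ_{j+1}=A_j-\Delta_j .$$
Each of $G_j,G_{j+1}$ is at most $1+\theta_j/\mu$ times the other. The last statement of Lemma 2 therefore shows that the eigenvalues of the $A_j$ are bounded and bounded away from zero. It follows that $\|Z_j\|$ and $\|Z_j^{-1}\|$ are bounded. So are $\lambda_j=1/e_j'A_je_j$, its reciprocal, and $\lambda_0\cdots\lambda_{j-1}=(\det Z_j/\det Z_0)^2$.

With $Y_j=A_j-I$ we now have
$$(Y_j-\Delta_j)e_j=0,\qquad\|Y_j-\Delta_j-Y_{j+1}\|=O(\theta_j).\tag{2.8}$$
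We transfer these relations to $\ell^2$ by successive projections. For $w\in E^n$ let
$$w_j=w,\qquad w_{k+1}=w_k-(e_k'w_k)e_k,\qquad V_jw=\sum_{k\ge j}(e_k'w_k)f_k .$$
Since $(e_k'w_k)^2=\|w_k\|^2-\|w_{k+1}\|^2$, we have $\|V_j\|\le1$. Furthermore,
$$V_j=f_je_j'+V_{j+1}(I-e_je_j'),\qquad V_je_j=f_j,\qquad V_je_{j+1}=f_{j+1}.$$
Thus $V_j\Delta_jV_j'=D_j$ and, by (2.8), $V_j(Y_j-\Delta_j)V_j'=V_{j+1}(Y_j-\Delta_j)V_{j+1}'$. Consequently
$$\|V_jY_jV_j'-D_j-V_{j+1}Y_{j+1}V_{j+1}'\|=O(\theta_j).$$
The first $k$ rows and columns of $V_kY_kV_k'$ vanish. Summing, and testing on vectors with finitely many nonzero elements, we find
$$\|X_j-V_jY_jV_j'\|=O\Big(\sum_{i\ge j}\theta_i\Big).\tag{2.9}$$

The matrix $V_jY_jV_j'$ has rank at most $n$, and $X_0-X_j$ has finite rank. Hence $X_0$ is compact, and its elements tend to zero. By (2.7) this gives $\rho_j\to0$ and $\lambda_j\to1$. Finally, $\|x_j-z\|=O(\|g_j\|)=O(\tau_j)$, so the right side of (2.9) is $O(\tau_j)$. This proves part ii). ∎

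## 3. The exceptional set

We first collect some properties of $T$. The facts about orthogonal polynomials used in this paper can be found in [19, Chapters II and III].

**Lemma 4**

Suppose that part i) of Condition 1 holds, and let $\omega$ be the spectral measure of $T$ with respect to $f_0$.

i) There are constants $0<a\le1\le b$ with $aI\le I+X_j\le bI$ for all $j$.

ii) All eigenvalues of $T$ are simple. A number $c$ is an eigenvalue if and only if $\{r_j(c)/\tau_j\}\in\ell^2$.

iii) The polynomials $r_j/\tau_j$ are orthonormal with respect to $\omega$, and the $\pi_j$ are orthogonal with respect to $t\,d\omega(t)$. Every monic polynomial $P$ of degree $j$ satisfies
$$\|P(T)f_0\|\ge\frac{\tau_j}{\lambda_0\cdots\lambda_{j-1}},\tag{3.1}$$
with equality if $P$ is a multiple of $r_j$.

*Proof:* For $u\in\ell^2$,
$$u'(I+X_j)u=\sum_{i<j}u_i^2+\sum_{i\ge j}\lambda_i^{-1}(u_i-\rho_{i+1}u_{i+1})^2 .$$
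Because $\rho_i\to0$, this vanishes only for $u=0$. Since $X_j$ is compact and $\|X_j\|\to0$, part i) follows.

Let $\varphi_j=r_j/\tau_j$. By (2.5), $\lambda_j^{-1}(\varphi_j-\rho_{j+1}\varphi_{j+1})=c\pi_j/\tau_j$. With $\pi_{-1}=0$, row $j$ of $T\varphi$ is therefore
$$c(\pi_j-\rho_j^2\pi_{j-1})/\tau_j=c\varphi_j .$$
A solution of the equations $Tu=cu$ is determined by $u_0$, which proves ii).

The same equations give $r_j(T)f_0=\tau_jf_j$ by induction. This implies the orthonormality and (3.1). Finally,
$$T\pi_j(T)f_0=\lambda_j^{-1}(\tau_jf_j-\tau_{j+1}f_{j+1})$$
is orthogonal to $P(T)f_0$ for every polynomial $P$ of degree less than $j$. ∎

Part i) of the next theorem rests on the classical distinction between dominant and minimal solutions of a three-term recurrence; see [10].

**Theorem 1**

For every run the following statements hold.

i) Let $c\ne1$. If $c$ is an eigenvalue of $T$, then $\gamma_j(c)\to c$. Otherwise $\gamma_j(c)\to1$. For admissible $c$, the step sizes tend to $1/c$ in the first case and to $1$ in the second.

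ii) The exceptional set is an infinite bounded subset of $(0,\infty)$, and $1$ is its only accumulation point.

iii) At least one of the two end points of the spectrum of $T$ differs from $1$. Every such end point $c$ is exceptional and admissible, and all matrices $H_j$ of the method with parameter $c$ are positive definite.

iv) Let $F$, $x_0$ and $c\ne1$ be fixed. The matrices $H_0$ which give a run with $c$ exceptional form a set of Lebesgue measure zero in the space of symmetric matrices.

*Proof:* i) By (2.5),
$$\pi_{j+1}=(1-c\lambda_j+\rho_{j+1}^2)\pi_j-\rho_j^2\pi_{j-1},\tag{3.2}$$
and two consecutive $\pi_j$ cannot both vanish. Put $\delta=|1-c|$. Choose $j_0\geq1$ such that, for $j\ge j_0$,
$$|1-c\lambda_j+\rho_{j+1}^2|\ge3\delta/4,\qquad \rho_j^2\le\delta^2/8 .$$

Suppose first that $|\pi_j|\ge\frac\delta2|\pi_{j-1}|$ for some $j\ge j_0$. By (3.2) the same inequality holds for all larger $j$. Hence
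$$\gamma_{j-1}=1-\rho_j^2\pi_{j-1}/\pi_j\to1 .$$
Since $\rho_j\to0$, we also have $|r_j|/\tau_j\to\infty$. By Lemma 4, $c$ is not an eigenvalue.

Otherwise $|\pi_j|<\frac\delta2|\pi_{j-1}|$ for all $j\ge j_0$. These $\pi_j$ are nonzero, and (3.2) gives $\rho_j^2|\pi_{j-1}|\ge\frac\delta4|\pi_j|$. Thus $\pi_j/\pi_{j-1}=O(\rho_j^2)$ and
$$\gamma_{j-1}=c\lambda_j-\rho_{j+1}^2+\pi_{j+1}/\pi_j\to c .$$
The successive quotients of $\{\pi_j/\tau_j\}$ tend to zero. This sequence and $\{r_j/\tau_j\}$ therefore lie in $\ell^2$, and $c$ is an eigenvalue. The statement about the step sizes follows from (2.6).

ii) The operator $T$ is positive definite, $T-I$ is compact, and all eigenvalues are simple. Hence there are infinitely many eigenvalues, and they tend to $1$.

iii) By ii), one end point differs from $1$, and any such end point is an eigenvalue. The measures $\omega$ and $t\,d\omega(t)$ have infinite support. By Lemma 4, all zeros of $r_j$ and $\pi_j$ therefore lie strictly between the two end points. These polynomials have the same degree and the same leading coefficient, so their quotient is finite and positive at either end point. Now apply Lemma 1.

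iv) For $\gamma>0$, replace $H_0$ by
$$H_0+(\gamma-1)H_0g_0g_0'H_0/h_0 .$$
This changes neither $x_1$ nor $\bar H_1$. It divides $\lambda_0$ and $\rho_1^2$ by $\gamma$ and leaves the remaining $\lambda_j,\rho_j$ unchanged. For $j\geq1$ the new polynomials, multiplied by $\gamma$, form the solution of the old recurrence (2.5) with initial value $(\gamma,1)$.

The determinant of this solution and $(r_j,\pi_j)$ has modulus $|\gamma-1|\tau_j^2$. If $c$ is exceptional for both runs, the proof of i) shows that both solutions are $o(\tau_j)$. Hence $\gamma=1$.

Choose coordinates in which $g_0$ is the first unit vector, and write
$$H_0=\begin{pmatrix}h&hu'\\hu&huu'+S\end{pmatrix}.$$
The replacement multiplies $h$ by $\gamma$ and fixes $u$ and $S$. For given $(u,S)$, at most one $h$ is therefore exceptional. The set in question is a Borel set, because the iterates depend continuously on $H_0$ up to termination. Fubini's theorem completes the proof. ∎

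## 4. Construction of runs

In this section we prove the converse of Lemma 3. The operator $X_j$ will be compressed to a subspace of fixed dimension which moves with $j$. To pass from one subspace to the next we use the direct rotation of Davis and Kahan [5].

**Lemma 5**

Let $W$ and $\tilde W$ be $n$-dimensional subspaces of $\ell^2$ containing the same unit vector $f$. Let $X$ be a bounded operator such that
$$\|Xu\|\le\varepsilon\|u\|\ \text{ for }u\perp W,\qquad \|Xu\|\le\tilde\varepsilon\|u\|\ \text{ for }u\perp\tilde W .$$
Then there is a linear isometry $R$ of $W$ onto $\tilde W$ with $Rf=f$ and
$$\|X(Rw-w)\|\le(\varepsilon+\tilde\varepsilon)\|w\|,\qquad w\in W .$$

*Proof:* The singular value decomposition gives orthonormal bases $\{u_i\}$ of $W$ and $\{\tilde u_i\}$ of $\tilde W$ such that $u_1=\tilde u_1=f$, $u_i'\tilde u_k=0$ for $i\neq k$, and $\alpha_i=u_i'\tilde u_i\ge0$. Let $Ru_i=\tilde u_i$. If $Q$ and $\tilde Q$ are the projections onto the orthogonal complements of $W$ and $\tilde W$, then
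$$Q\tilde u_i-\tilde Qu_i=(1+\alpha_i)(\tilde u_i-u_i).$$
For $w=\sum t_iu_i$ put $y=\sum t_iu_i/(1+\alpha_i)$. Then $\|y\|\le\|w\|$ and $Rw-w=QRy-\tilde Qy$, which gives the estimate. ∎

**Theorem 2**

Two sequences of positive numbers $\{\lambda_j\}_{j\geq0}$ and $\{\rho_j\}_{j\geq1}$ belong to a run in some space $E^n$ if and only if they satisfy Condition 1. In that case $F$ can be chosen such that $G(x)$ is Lipschitz continuous on $E^n$ and $\frac12I\le G(x)\le\frac32I$.

*Proof:* Necessity is Lemma 3. Suppose that Condition 1 holds, and take $a,b$ from Lemma 4. For an integer $m\ge N$, let $\varepsilon_j$ be the $(m+1)$-st largest modulus of an eigenvalue of $X_j$, and put
$$\theta_j=\frac4a\sum_{i\ge j}\varepsilon_i .$$
We have $\varepsilon_j\le C\tau_j$, and each $\varepsilon_j$ tends to zero as $m\to\infty$. Therefore
$$\theta_j=O(\tau_j),\qquad\theta_0\to0\quad\text{as }m\to\infty.\tag{4.1}$$
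Throughout this proof the constants in the $O$-terms are independent of $j$ and $m$. We take $m$ so large that $\theta_0\le1$, and increase it below as needed. Let $n=m+2$.

We first construct the matrices of the run. Choose an $n$-dimensional subspace $W_j$ containing $f_j$, $f_{j+1}$ and orthonormal eigenvectors of $X_j$ for its $m$ eigenvalues of largest modulus. If $u\perp W_j$, then $D_ju=0$, and so
$$\|X_{j+1}u\|=\|X_ju\|\le\varepsilon_j\|u\|.$$
Lemma 5, applied to $X_{j+1}$, yields an isometry $R_j$ of $W_j$ onto $W_{j+1}$ which fixes $f_{j+1}$. Let $U_0$ be any linear isometry of $E^n$ onto $W_0$, and put
$$U_{j+1}=R_jU_j,\qquad e_j=U_j'f_j,\qquad A_j=I+U_j'X_jU_j .$$
Then $U_je_j=f_j$ and $U_je_{j+1}=f_{j+1}$, so $e_j$ and $e_{j+1}$ are orthonormal. Also $aI\le A_j\le bI$.

Define $v_j$, $M_j$ and $\Delta_j$ as in Section 2. Since $U_j'D_jU_j=\Delta_j$ and $X_{j+1}f_j=0$, we have $A_je_j=v_j/\lambda_j$. Lemmas 2 and 5 now give
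$$M_j'A_jM_j=I+U_j'X_{j+1}U_j\ge aI,\qquad\|M_j'A_jM_j-A_{j+1}\|\le2(\varepsilon_j+\varepsilon_{j+1}).$$
Let $Z_0=I$, $Z_{j+1}=Z_jM_j$ and $G_j=(Z_j')^{-1}A_jZ_j^{-1}$. Each of $G_j,G_{j+1}$ is at most $1+2(\varepsilon_j+\varepsilon_{j+1})/a$ times the other. Hence $G_j$ converges to a positive definite matrix $G$, and
$$\exp(-\theta_j)\,G\le G_j\le\exp(\theta_j)\,G .$$
Replacing every $Z_j$ by $G^{1/2}Z_j$, we may assume that $G=I$. Then
$$\|G_j-I\|\le2\theta_j,\qquad\|Z_j\|=O(1),\qquad\|Z_j^{-1}\|=O(1).\tag{4.2}$$

Next we define the points and gradients by
$$g_j=\tau_j(Z_j')^{-1}e_j,\qquad p_j=\lambda_j\tau_jZ_je_j,\qquad x_j=\sum_{i\ge j}p_i .$$
Because $M_j'e_{j+1}=e_{j+1}$, we have $Z_j'g_{j+1}=\tau_{j+1}e_{j+1}$. It follows that
$$p_j=\lambda_jZ_jZ_j'g_j,\qquad g_{j+1}'p_j=0,\qquad G_jp_j=g_j-g_{j+1}.\tag{4.3}$$
Summing the last equation and using (4.2), we obtain
$$\|g_j-x_j\|=O(\theta_j\tau_j).\tag{4.4}$$
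For large $m$, each of $\|g_j\|$, $\|p_j\|$, $\|x_j\|$ therefore lies between two fixed positive multiples of $\tau_j$. Moreover,
$$|p_j'x_{j+1}|=|p_j'(x_{j+1}-g_{j+1})|=O(\theta_0\tau_j^2).$$
For large $m$ this gives $\|x_j\|^2\ge\|x_{j+1}\|^2+\frac12\|p_j\|^2$. Hence $\|x_{j+1}\|\le q\|x_j\|$ with some $q<1$ independent of $j$ and $m$.

It remains to construct the function. The closed balls with centers $x_j$ and radii $\xi_j=(1-q)\|x_j\|/3$ are disjoint and do not contain the origin. Fix an infinitely differentiable function $\chi$ on the real line with $\chi(t)=1$ for $t\le\frac12$ and $\chi(t)=0$ for $t\ge1$. Put
$$F(x)=\tfrac12\|x\|^2+\sum_{j=0}^\infty\chi\Big(\frac{\|x-x_j\|^2}{\xi_j^2}\Big)(g_j-x_j)'(x-x_j).$$
By (4.1) and (4.4), the second derivative of the $j$-th term has operator norm $O(\theta_j)$, and its third derivative has norm $O(\theta_j/\tau_j)=O(1)$. The series converges uniformly together with its first two derivatives. Since the balls are disjoint, $G(x)$ is Lipschitz continuous and $\|G(x)-I\|=O(\theta_0)$. For large $m$ this norm is at most $\frac12$.

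We have $\nabla F(x_j)=g_j$. Start the BFGS method at $x_0$ with $H_0=Z_0Z_0'$. If $\bar H_j=Z_jZ_j'$, then (4.3) and strict convexity show that the optimal step size is $\lambda_j$ and the next point is $x_{j+1}$. The calculation leading to (2.4) gives $\bar H_{j+1}=Z_{j+1}Z_{j+1}'$. By induction $h_j=\tau_j^2$ for all $j$, and the run has the prescribed sequences. ∎

## 5. Characterization of the exceptional sets

Let $\Lambda$ be an infinite bounded subset of $(0,\infty)\setminus\{1\}$ whose only accumulation point is $1$. For $c\in\Lambda$ let $\operatorname{gap}(c)$ be the distance from $c$ to $\Lambda\setminus\{c\}$. Clearly $0<\operatorname{gap}(c)\le|c-1|$. Put
$$\nu(\varepsilon)=\#\{c\in\Lambda:|c-1|>\varepsilon\},\qquad\nu^*(\varepsilon)=\#\{c\in\Lambda:\operatorname{gap}(c)>\varepsilon\}.$$
For $0<\varepsilon<1$ we have $\nu^*(\varepsilon)\le\nu(\varepsilon)\le\nu(\varepsilon^2)$. The difference $\nu(\varepsilon^2)-\nu^*(\varepsilon)$ counts the elements with $\operatorname{gap}(c)\le\varepsilon<|c-1|^{1/2}$.

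**Condition 2.** The difference $\nu(\varepsilon^2)-\nu^*(\varepsilon)$ is bounded for $0<\varepsilon<1$.

Only small values of $\varepsilon$ matter in this condition.

**Lemma 6**

The exceptional set of a run in $E^n$ satisfies
$$\nu(\varepsilon^2)-\nu^*(\varepsilon)\le6n+8$$
for all sufficiently small $\varepsilon>0$.

*Proof:* The rows $i+1,\dots,i+n+1$ and columns $i,\dots,i+n$ of $X_i$ form a triangular matrix with diagonal elements $-\rho_{l+1}/\lambda_l$, $i\le l\le i+n$. The modulus of its determinant is at most the product of the $n+1$ largest singular values of $X_i$. By Lemma 3 this product is $O(\tau_i)$. Thus
$$\tau_{i+n+1}=O(\tau_i^2).\tag{5.1}$$
This is a weak form of the known $n$-step quadratic convergence [2], [17].

Let $k=\nu(\varepsilon)-\nu^*(\varepsilon)$, the number of elements with $\operatorname{gap}(c)\le\varepsilon<|c-1|$. Among the elements with $\operatorname{gap}(c)\le\varepsilon$ and $|c-1|>2\varepsilon$, choose a maximal subset $S$ with mutual distances greater than $2\varepsilon$. The intervals $[c-\varepsilon,c+\varepsilon]$, $c\in S$, are disjoint, and each contains at least two of those $k$ elements. Hence $\#S\le k/2$.

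Let $P$ be the monic polynomial whose zeros are $1$, the elements of $S$, and the elements with $\operatorname{gap}(c)>\varepsilon$. Its degree $j$ satisfies
$$j\le\nu^*(\varepsilon)+k/2+1 .$$
Every point of the spectrum of $T$ is within $2\varepsilon$ of a zero of $P$.

For small $\varepsilon$, the finitely many elements with $|c-1|>\frac12$ are themselves zeros of $P$. At any other point of the spectrum, one linear factor of $P$ has modulus at most $2\varepsilon$. The factors belonging to those finitely many elements have a bounded product, and all the others have modulus at most $1$. Therefore $\|P(T)\|=O(\varepsilon)$. By (3.1) and Lemma 3, $\tau_j=O(\varepsilon)$.

Put $l=j+2n+2$. Two applications of (5.1) give $\tau_l=O(\varepsilon^4)$. The rank of $X_0-X_l$ is at most $l+1$, so $X_0$ has at most $l+1+n$ eigenvalues of modulus greater than $C\tau_l$. For small $\varepsilon$ we conclude from Theorem 1 that
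$$\nu(\varepsilon^2)\le l+1+n\le\nu^*(\varepsilon)+k/2+3n+4 .$$
Since $k\le\nu(\varepsilon^2)-\nu^*(\varepsilon)$, the lemma follows. ∎

**Lemma 7**

Suppose that $\Lambda$ satisfies Condition 2. Then there are sequences $\{\lambda_j\}$ and $\{\rho_j\}$ satisfying Condition 1 such that $\Lambda$ is the set of eigenvalues of $T$ and every element of $\Lambda$ is admissible.

*Proof:* Let the integer $N\geq1$ be a bound in Condition 2. Number the elements $c_1,c_2,\dots$ so that $\delta_k=\operatorname{gap}(c_k)$ is nonincreasing. If $\delta_k<1$, then $\nu^*(\delta_k)\le k-1$, and hence
$$\nu^*(\delta_k^2)\le\nu(\delta_k^2)\le k+N-1,\qquad\delta_{k+N}\le\delta_k^2.\tag{5.2}$$
We draw three conclusions from (5.2), the last two for those $k$ with $\delta_k<1$.

(a) For every fixed $B$, we have $B^k\delta_k\to0$.

(b) $\prod_{i\le k}\min\{1,\delta_i\}\ge\delta_k^{2N}$. Indeed, $\min\{1,\delta_i\}\ge\delta_k^{2^{-s}}$ whenever $i\le k-sN$.

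(c) With $K=4N+2$, there is a constant $N_1$ such that $\nu(\delta_k^K)\le k+N_1$. Indeed, if $2^{s+1}\ge K$, then $\nu(\delta_k^K)\le\nu(\delta_{k+sN}^2)\le k+(s+1)N$.

Choose any numbers $\hat w_k\in[2^{-k},2^{1-k}]$. Let $\omega$ be the probability measure with masses $w_k=\hat w_k/\sum_i\hat w_i$ at the points $c_k$. Then $w_k\ge2^{-k-1}$. Identify $L^2(\omega)$ with $\ell^2$ by letting $f_j$ be the orthonormal polynomial of degree $j$ whose leading coefficient has sign $(-1)^j$.

Multiplication by $t$ becomes a tridiagonal matrix $T$ with negative off-diagonal elements. Its eigenvalues are the $c_k$, the operator $T-I$ is compact, and $aI\le T\le bI$ for some $0<a\le1\le b$. The equations (2.7) describe the Cholesky factorization of $T$, with pivots $1/\lambda_j\in[a,b]$. They determine positive numbers $\lambda_j$ and $\rho_j$. Compactness of $T-I$ gives $\rho_j\to0$ and $\lambda_j\to1$.

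To verify part ii) of Condition 1, let $j$ be large and put $\delta=\delta_{j+1}$. Since $|c_l-c_i|\ge\delta_i$ for $i\neq l$, it follows from (b) that
$$\prod_{i\le k,\ i\ne l}|c_l-c_i|\ge\delta^{2N},\qquad l\le k\le j+1.\tag{5.3}$$

We first bound $\tau_j$ from below. Let $P$ be the monic multiple of $r_j$. Its divided difference at $c_1,\dots,c_{j+1}$ equals $1$. By (5.3) and the case of equality in (3.1),
$$1\le\delta^{-2N}\sum_{l=1}^{j+1}|P(c_l)|\le\delta^{-2N}(j+1)2^{j+2}\|P\|_{L^2(\omega)}\le\delta^{-2N}(j+1)2^{j+2}b^j\tau_j .$$
By (a), for large $j$,
$$\tau_j\ge\delta^{2N+1}.\tag{5.4}$$

Next we bound $X_j$ on a subspace of bounded codimension. Let $\Lambda_0=\{c\in\Lambda:|c-1|\le\delta^K\}$. This set contains none of $c_1,\dots,c_j$. By (c), at most $N_1+1$ elements of $\Lambda$ lie outside $\Lambda_0\cup\{c_1,\dots,c_j\}$. Consider a unit vector $u\in L^2(\omega)$ which vanishes at these elements, is orthogonal to $f_0,\dots,f_j$, and satisfies $\int_{\Lambda_0}u\,d\omega=0$.

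Let $P_1,\dots,P_j$ be the Lagrange polynomials of degree $j-1$ for the nodes $c_1,\dots,c_j$. By (5.3), their derivatives have modulus at most $jb^j\delta^{-2N}$ on $[0,b]$. Since $u$ is orthogonal to $P_l$,
$$0=w_lu(c_l)+\int_{\Lambda_0}u(t)\big(P_l(t)-P_l(1)\big)\,d\omega(t).$$
Thus $|u(c_l)|\le j(2b)^{j+1}\delta^{K-2N}$ for $l\le j$. We also have $X_ju=(T-I)u$, because $D_iu=0$ for $i<j$. Using (a) and (5.4), we obtain for large $j$
$$\|X_ju\|\le b\sum_{l=1}^j|u(c_l)|+\delta^K\le bj^2(2b)^{j+1}\delta^{2N+2}+\delta^K\le\tau_j .$$

The operator $X_j$ vanishes on $f_0,\dots,f_{j-1}$. In their orthogonal complement we have imposed at most $N_1+3$ linear conditions on $u$. Hence $X_j$ has at most $N_1+3$ eigenvalues of modulus greater than $\tau_j$. The finitely many remaining $j$ are covered by increasing the constant $C$. This proves Condition 1 for every choice of the $\hat w_k$.

Finally we choose the $\hat w_k$ so that all $c_k$ are admissible. Fix $j\geq1$ and $k$. By Lemma 4 and the determinant formula for orthogonal polynomials, $r_j(c_k)\pi_j(c_k)=0$ is equivalent to the vanishing of a polynomial in the moments
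$$\sum_i\hat w_ic_i^s,\qquad s=0,\dots,2j .$$
This polynomial is not identically zero. It does not vanish at the moments of a measure with infinite compact support to the right of $c_k$.

With the other $\hat w_i$ fixed, the map from $(\hat w_1,\dots,\hat w_{2j+1})$ to the moments is affine with a nonsingular Vandermonde matrix. The equation therefore defines a closed, nowhere dense subset of the compact metrizable space $\prod_i[2^{-i},2^{1-i}]$. By Baire's theorem, some choice of the $\hat w_i$ avoids these subsets for all $j$ and $k$. ∎

Combining the two lemmas with the results of Sections 3 and 4, we obtain the main result.

**Theorem 3**

A set $\Lambda$ of real numbers is the exceptional set of a run in some space $E^n$ if and only if

i) $\Lambda$ is an infinite bounded subset of $(0,\infty)\setminus\{1\}$ whose only accumulation point is $1$, and

ii) $\Lambda$ satisfies Condition 2.

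In that case the run can be chosen so that $G(x)$ is Lipschitz continuous, $\frac12I\le G(x)\le\frac32I$, and the method is defined for all $j$ for every $c\in\Lambda$.

*Proof:* Necessity follows from Theorem 1 and Lemma 6. Conversely, Lemma 7 provides sequences satisfying Condition 1, and Theorem 2 provides a run with these sequences. By Theorem 1 its exceptional set is $\Lambda$. By Lemma 1 no method with $c\in\Lambda$ breaks down. ∎

For example, $\{1+\exp(-\alpha^k):k\geq1\}$ is an exceptional set for every $\alpha>1$, and it remains one if finitely many positive numbers other than $1$ are added. The set $\{1+\exp(-k^\alpha):k\ge1\}$ is not exceptional for any $\alpha>0$, because $\nu(\varepsilon^2)-\nu(\varepsilon)$ is unbounded.

Rapid convergence to $1$ is not sufficient. The set consisting of the numbers
$$1+\exp(-2^k)\quad\text{and}\quad1+\exp(-2^k)+\exp(-4^k),\qquad k\geq1,$$
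violates Condition 2. For $\varepsilon=\exp(-4^m)$, all the pairs with $m\le k\le2m$ are counted in $\nu(\varepsilon^2)-\nu^*(\varepsilon)$.

Our last result shows that the second case of Ritter's theorem cannot be excluded for any of the parameters for which it is stated.

**Corollary**

Let $\beta_1\beta_2<0$ and $\beta_1+\beta_2\ne0$. There is a run on which the method with these parameters and the optimal step size is defined for all $j$, keeps all $H_j$ positive definite, and satisfies
$$\gamma_j\to-\beta_1/\beta_2,\qquad\sigma_j\to-\beta_2/\beta_1 .$$

*Proof:* Put $c=-\beta_1/\beta_2$ and apply Theorem 3 to
$$\Lambda=\{c\}\cup\{1+(c-1)\exp(-2^k):k\ge1\}.$$
Then $c$ is an end point of the spectrum of $T$, and the assertions follow from parts i) and iii) of Theorem 1. ∎
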